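# An elementary derivation of optimal driving strategies for a fleet of trains on level track with shared energy limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howlett, Kapsis and Pudney used the Pontryagin principle to describe minimum-energy driving for a fleet of trains on level track when the combined consumption is capped on given time intervals. We derive their description of an optimal strategy from two comparisons of speed profiles and the finite-dimensional multiplier rule. The proof uses neither the maximum principle nor an adjoint equation. It covers strictly convex resistive power and non-increasing traction bounds. As in their work, the formulae for driving and switching speeds concern intervals that contain a speedhold phase. Our statement includes one transition missing from their list. It is impossible under a constant power limit, but we give an example with a constant force limit in which it is optimal.

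*MSC 2020:* 49K15, 90C30, 93C95.

*Key words and phrases:* train control, energy consumption constraints, comparison arguments.

## 1. Introduction

A rail operator who agrees to draw less electricity at peak times must decide how to share the reduction among trains that still have to arrive on schedule. Howlett, Kapsis and Pudney [1] showed that one weight for each time interval coordinates the whole fleet. This paper gives a direct proof of their result.

### 1.1. Application

The result replaces a search over control functions by a finite system of equations for speeds and weights. Numerical solutions and their intended use in driver advice systems are discussed in [1]. Our concern is the derivation of the equations.

### 1.2. Preliminary problem description

Each of $m$ trains must cover a given distance on its own level track, starting from rest at time $0$ and stopping at time $T$. The period $[0,T]$ is divided into fixed intervals, each with an energy allowance shared by the fleet. The aim is to use as little energy as possible without exceeding any allowance.

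### 1.3. Summary of the main results

Theorem 1 is a precise form of the main result of [1, Sections 1.3 and 5.7–5.9]. In an optimal strategy each train uses only *maximum acceleration*, *speedhold*, *coast* and a final phase of *maximum brake*. There are weights $w_k\ge0$ and speeds $V_j$ such that, whenever train $j$ holds a speed $V_{j,k}$ on interval $k$,
$$
1+w_k=\varphi'(V_j)/\varphi'(V_{j,k}).
$$
Here $\varphi(v)$ is the power lost to resistance at speed $v$. The theorem also gives the transition between speedhold phases on adjacent intervals, and the braking speed after a speedhold phase on the last interval.

The proof has three steps.

1. Early braking can be exchanged for coasting with a saving of energy.
2. Convexity of $\varphi$ then forces the profile on each interval to be described by three speeds.
3. Differentiating with respect to these speeds gives all the optimality equations.

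These steps replace the maximum principle, the five cases for the adjoint variable, and the integration of the adjoint equation for which [1] refers to [2]. They also prove the order of the phases, and they produce the weights without a constraint qualification.

For a general traction bound, the list of transitions in [1, Section 5.9] needs one addition: a train may accelerate directly from a lower holding speed to a higher one. Example 2 shows that this case cannot be omitted. It does not arise for the constant power limit used in the computations of [1].

### 1.4. Structure of the paper

Sections 2–4 give the notation, earlier work and the model. Theorem 1 is stated in Section 5 and proved in Sections 5.1–5.6. Two supplements follow, neither of which is used in that proof. Section 5.7 recovers the monotonicity results of [1] for a constant power limit. Section 5.8 proves a converse for quadratic resistance with a constant power or force limit, when every train has a speedhold phase on every interval. Section 6 concludes.

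## 2. Notation

Forces, powers and energies are per unit mass. We omit the index $j$ when discussing a single train $\mathfrak T_j$.

- Time intervals: $I_k=[t_k,t_{k+1}]$, where $0=t_0<\dots<t_{n+1}=T$.
- Speed $v_j$, traction $u_{j,a}$, braking force $u_{j,b}$ and tractive power $p_j=u_{j,a}v_j$.
- Bounds on traction and braking: $H_a(v)$ and $H_b(v)$.
- Resistance $r(v)$ and resistive power $\varphi(v)=vr(v)$.
- Tangent to $\varphi$ at $V$: $L_V(v)=\varphi(V)+\varphi'(V)(v-V)$.
- Distance travelled $D_j=\int_0^Tv_j\,dt$ and required distance $X_j$.
- Energies $E_{j,k}=\int_{I_k}p_j\,dt$, $E_k=\sum_jE_{j,k}$ and $J=\sum_kE_k$.
- Fleet allowance on $I_k$: $\mathcal Q_k$.

## 3. Literature review

The four driving modes and the optimal braking speed for a single train are classical. They are usually obtained from the maximum principle [3–6]. Optimizing over finitely many parameters once the order of the phases is fixed is also an established method, used for instance for discrete controls by Howlett and Cheng [7].

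Our comparison in Section 5.2 adapts the most rapid approach argument of Spence and Starrett [8] and Sethi [9]. The converse in Section 5.8 is a concavity argument of the Mangasarian–Arrow type [10]. It uses kinetic energy as the state, as does Moehle's convex formulation of vehicle control [11].

### 3.1. Strategies with energy consumption constraints

We follow the account of this topic in [1]. Pam *et al.* [12] studied the practical reduction of peak consumption, and Howlett *et al.* [13] optimized the switching points within the class of strategies used there. Kapsis *et al.* [14] treated fleets using simplified constant-speed models.

The closest work is that of Howlett, Kapsis and Pudney, who found the strategies considered here for one train [2] and extended them to a fleet [1]. The weight relation (5), the expression (6) and the use of its continuity to locate switches all come from their work.

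## 4. The basic train model

On level track the speed satisfies
$$
\dot v=u_a-u_b-r(v),\qquad 0\le u_a\le H_a(v),\qquad 0\le u_b\le H_b(v).
$$
We make the following assumptions.

- The function $r$ is continuous on $[0,\infty)$ and tends to infinity. The function $\varphi$ is non-negative, strictly convex and differentiable for $v>0$.
- The functions $H_a,H_b$ are positive and locally Lipschitz on $(0,\infty)$, and $H_a$ is non-increasing.

These cover the model of [1], where the three functions are differentiated, including the case $H_a(v)=A/v$. They imply that $r$ and $\varphi'$ are continuous and strictly increasing, with $\varphi'(v)>r(v)>0$ for $v>0$.

A *profile* is a continuous function $v$ on $[0,T]$ that vanishes at both ends, is positive and locally Lipschitz on $(0,T)$, and obeys the equation of motion almost everywhere for some measurable controls. Simultaneous traction and braking wastes energy, so we take $u_au_b=0$. The profile then determines the controls. The modes *maximum acceleration*, *speedhold*, *coast* and *maximum brake* have $\dot v$ equal to $H_a-r$, $0$, $-r$ and $-H_b-r$ respectively.

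On any interval $[a,b]$ where the brake is off, $p=v\dot v+\varphi(v)$. Hence
$$
\int_a^bp\,dt=\tfrac12v(b)^2-\tfrac12v(a)^2+\int_a^b\varphi(v)\,dt. \tag{1}
$$

If a profile exists, the decreasing function $H_a-r$ has a unique zero $V_{\max}>0$. By the Lipschitz condition no profile reaches this speed. Separating variables gives, for $s<t$,
$$
\int_{v(s)}^{v(t)}\frac{dy}{H_a-r}\le t-s,\qquad
\int_{v(t)}^{v(s)}\frac{dy}{H_b+r}\le t-s,\qquad
\int_{v(t)}^{v(s)}\frac{dy}{r}\le t-s, \tag{2}
$$
where the last inequality requires the brake to be off. Thus maximum acceleration is the quickest way to gain speed, and coasting is the quickest way to lose it without braking.

Define the final braking curve $B$ by $\int_0^{B(t)}dy/(H_b+r)=T-t$, with $B(t)=\infty$ if there is no solution. By (2), the function $t+\int_0^{v(t)}dy/(H_b+r)$ is non-decreasing, and its final value is $T$. Every profile therefore has a time $\tau\in(0,T]$ such that
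$$
v<B\ \text{ on }[0,\tau),\qquad v=B\ \text{ on }[\tau,T]. \tag{3}
$$

We also need one fact about tangents. If $0<V<\widetilde V$, the increasing lines $L_V$ and $L_{\widetilde V}$ cross strictly between $V$ and $\widetilde V$. The height $h$ of the crossing therefore satisfies
$$
0<\varphi(V)<h<\varphi(\widetilde V). \tag{4}
$$

## 5. The optimal control problem

**Problem 1.** Choose profiles $v_1,\dots,v_m$ to minimize $J$, subject to $D_j=X_j$ for $1\le j\le m$ and $E_k\le\mathcal Q_k$ for $0\le k\le n$.

We say that $\mathfrak T_j$ *holds on* $I_k$ if it has a speedhold phase of positive duration there. The timing inequalities imposed in [1, Section 5.9] express this requirement.

**Theorem 1.** *Under the assumptions of Section 4, every optimal solution of Problem 1 has the following properties.*

**(a)** *Train $\mathfrak T_j$ uses maximum brake on a final interval $(\tau_j,T)$, possibly empty, and does not brake earlier. On each $I_k\cap[0,\tau_j]$ it uses maximum acceleration or coast, then speedhold at a speed $V_{j,k}$, then maximum acceleration or coast. Any of these three phases may be absent.*

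**(b)** *There are speeds $V_j>0$ and weights $w_k\ge0$, with $w_k=0$ whenever $E_k<\mathcal Q_k$, such that*
$$
1+w_k=\varphi'(V_j)/\varphi'(V_{j,k}) \tag{5}
$$
*whenever $\mathfrak T_j$ holds on $I_k$. For these pairs, $V_{j,k}=V_j$ if $w_k=0$ and $V_{j,k}<V_j$ if $w_k>0$.*

**(c)** *On an interval $I_k$ where $\mathfrak T_j$ holds, put $\eta_j=1+w_k$ during speedhold and*
$$
\eta_j=(1+w_k)\frac{p_j-L_{V_{j,k}}(v_j)}{p_j-\varphi(v_j)}
=(1+w_k)\left[1+\frac{\varphi(v_j)-L_{V_{j,k}}(v_j)}{v_j\dot v_j}\right] \tag{6}
$$
*during maximum acceleration and coast. If $\mathfrak T_j$ holds on both $I_{k-1}$ and $I_k$, then $\eta_j$ is continuous at $t_k$. The transition speed $W_{j,k}=v_j(t_k)$ then behaves as follows.*

- *If $V_{j,k-1}=V_{j,k}$, the speedhold continues through $t_k$.*
- *If $V_{j,k-1}>V_{j,k}$, the train accelerates to $W_{j,k}>V_{j,k-1}$ and then coasts.*
- *If $V_{j,k-1}<V_{j,k}$, either the train coasts to $W_{j,k}<V_{j,k-1}$ and then accelerates, or it accelerates throughout the transition and $W_{j,k}H_a(W_{j,k})<\varphi(V_{j,k})$. The second alternative is impossible when $H_a(v)=A/v$.*

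**(d)** *If $\mathfrak T_j$ holds on $I_n$, it then coasts and begins to brake at the speed*
$$
U_j=V_{j,n}-\varphi(V_{j,n})/\varphi'(V_{j,n}).
$$

Throughout Sections 5.1–5.6 we fix an optimal solution.

### 5.1. The use of the brake

Suppose a train brakes before the time $\tau$ in (3). Then $\dot v(s)<-r(v(s))$ for some $s\in(0,\tau)$. Let $z_\gamma$ be the coasting curve with $z_\gamma(s)=\gamma$, extended by $0$ after it stops and by $\infty$ before its interval of existence. For $0<\beta\le v(s)\le\alpha$ put
$$
\tilde v=\begin{cases}\min\{v,z_\alpha\}&\text{on }[0,s],\\ \max\{v,\min\{z_\beta,B\}\}&\text{on }[s,T].\end{cases}
$$
This is a profile, and it coasts or brakes wherever it differs from $v$. It therefore uses no more energy than $v$ on any interval.

The distance lost on $[0,s]$ is continuous in $\alpha$ and vanishes for large $\alpha$. The distance gained on $[s,T]$ is continuous in $\beta$ and is at most $\beta T$. Both are positive at $\alpha=\beta=v(s)$, because $z_{v(s)}$ crosses $v$ from below at $s$ and $v(s)<B(s)$. We can therefore choose $\alpha$ and $\beta$ so that the loss and the gain are equal and positive.

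For this choice $v$ rises above the coasting curve $z_\alpha$ after starting below it. Doing so requires traction, which $\tilde v$ saves. This contradicts optimality, so the brake is off before $\tau$.

### 5.2. The optimal controls

Let $[a,b]=I_k\cap[0,\tau]$ have positive length. For each value $V$ taken by $v$ on $[a,b]$, define $v_V$ as follows. It goes from $v(a)$ to $V$ by maximum acceleration or coast, holds $V$, and then goes to $v(b)$ by maximum acceleration or coast.

The profile $v$ also passes through $V$, and it does not brake. So (2) shows that the two changes of speed fit into $[a,b]$, and that

$$v_V(t)\text{ lies between }V\text{ and }v(t)\text{ for every }t\in[a,b].$$

In particular $v_V\le v$ when $V=\min v$, and $v_V\ge v$ when $V=\max v$. By continuity we may choose $V$ so that $\int_a^bv_V\,dt=\int_a^bv\,dt$. If $V=0$, then $v_V\le v$ already forces $v_V=v$. Otherwise, replacing $v$ by $v_V$ on $[a,b]$ gives a profile, and by (1) the energy saved is
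$$
\int_a^b[\varphi(v)-\varphi(v_V)]\,dt=\int_a^b\big[(\varphi-L_V)(v)-(\varphi-L_V)(v_V)\big]\,dt.
$$
The function $\varphi-L_V$ increases strictly as its argument moves away from $V$ on either side. The saving is therefore positive unless $v=v_V$. This proves (a).

### 5.3. Distance and energy as functions of the speeds

Suppose the speedhold phase on $[a,b]$ has duration $\Delta>0$. Write $W=v(a)$ and $Y=v(b)$. Let $g_1,g_2\in\{H_a-r,-r\}$ be the accelerations in the first and last phases. For a continuously differentiable $f$,
$$
\Phi_f:=\int_a^bf(v)\,dt=(b-a)f(V)+\int_W^V\frac{f(y)-f(V)}{g_1(y)}\,dy+\int_V^Y\frac{f(y)-f(V)}{g_2(y)}\,dy.
$$
Consequently
$$
d\Phi_f=\Delta f'(V)\,dV-\frac{f(W)-f(V)}{g_1(W)}\,dW+\frac{f(Y)-f(V)}{g_2(Y)}\,dY+f(V)\,db, \tag{7}
$$
where terms for quantities held fixed are omitted. The mode changes when $W$ or $Y$ crosses $V$, but the corresponding numerator vanishes there. Thus $\Phi_f$ is continuously differentiable across these changes. The distance on $[a,b]$ is obtained from $f(y)=y$, and by (1) the energy is $\frac12(Y^2-W^2)+\Phi_\varphi$.

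### 5.4. The weighted cost function

We vary only the following speeds:

- $V_{j,k}$, when $\mathfrak T_j$ holds on $I_k$;
- $W_{j,k}$, when $\mathfrak T_j$ holds on both $I_{k-1}$ and $I_k$;
- $U_j=v_j(\tau_j)$, when $\mathfrak T_j$ holds on $I_n$ and $U_j>0$, with $\tau_j$ determined by $B(\tau_j)=U_j$.

Small changes give profiles, since the speedhold phases absorb the changes in duration.

We use the Fritz John multiplier rule [15] in the following form. Suppose a point of $\mathbb R^N$ locally minimizes $J$ subject to $E_k\le\mathcal Q_k$ and $D_j=X_j$, and all these functions are continuously differentiable. Then $\theta J+\sum\omega_kE_k-\sum\lambda_jD_j$ is stationary there for some $\theta\ge0$, $\omega_k\ge0$ and real $\lambda_j$, not all zero, with $\omega_k=0$ whenever $E_k<\mathcal Q_k$.

Form a graph by joining train $j$ to interval $k$ when $\mathfrak T_j$ holds on $I_k$. The variables of a connected component affect only its own distances and energies. Apply the rule to each component that has an edge, and put $c_k=\theta+\omega_k$. With sums over that component,
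$$
\mathcal J=\sum_kc_kE_k-\sum_j\lambda_jD_j
$$
is stationary. By (7), stationarity in $V_{j,k}$ says
$$
c_k\varphi'(V_{j,k})=\lambda_j. \tag{8}
$$

If one of the numbers $c_k,\lambda_j$ were zero, then (8) and connectedness would make all the multipliers zero. Hence all $c_k$ and $\lambda_j$ are positive. Scale them so that $\min_kc_k=1$ on the component, and put $w_k=c_k-1$. An interval with $E_k<\mathcal Q_k$ has $c_k=\theta$, which is the minimum, so its weight is zero.

Since $\lambda_j\ge\varphi'(V_{j,k})$ and $\varphi'$ increases continuously to infinity, there is a unique $V_j$ with $\varphi'(V_j)=\lambda_j$. For isolated vertices take $w_k=0$ or any $V_j>0$. This proves (b).

### 5.5. The transition speeds

For $f(y)=c_k\varphi(y)-\lambda_jy$ and $V=V_{j,k}$, equation (8) gives
$$
f(y)-f(V)=c_k[\varphi(y)-L_V(y)]. \tag{9}
$$
Write $W=W_{j,k}$, and use the subscripts $-$ and $+$ for the two sides of $t_k$. From (1), (7), (9) and the second form of (6),
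$$
0=\partial\mathcal J/\partial W=W(\eta_--\eta_+).
$$
Thus $\eta$ is continuous at $t_k$. By (6), the difference $\eta_\pm-c_\pm$ has the sign of the acceleration on that side whenever $W\ne V_\pm$. There are three possibilities.

**If $W>\max\{V_-,V_+\}$.** The train accelerates and then coasts, so $c_-<\eta<c_+$. By (8), $V_->V_+$.

**If $W<\min\{V_-,V_+\}$.** The train coasts and then accelerates, so $c_+<\eta<c_-$. By (8), $V_-<V_+$.

**If $W$ lies between $V_-$ and $V_+$, endpoints included.** When $V_-=V_+$ the speedhold continues. Otherwise a single mode takes the train from $V_-$ to $V_+$. Let $p$ be the power of that mode at speed $W$. The first form of (6) gives the correct value $c_\pm$ even when $W=V_\pm$, so continuity and (8) yield
$$
\frac{p-L_{V_-}(W)}{\varphi'(V_-)}=\frac{p-L_{V_+}(W)}{\varphi'(V_+)}.
$$
This says that the two tangents cross at height $p$. By (4) we have $p>0$. So the mode is maximum acceleration, $V_-<V_+$, and $WH_a(W)=p<\varphi(V_+)$. When $H_a(v)=A/v$ this is impossible, because $\varphi(V_+)<\varphi(V_{\max})=A$.

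This proves (c).

### 5.6. The optimal braking speed

Suppose the train holds on $I_n$. Write $V=V_{j,n}$, $U=U_j$ and $c=c_n$.

**If $U>0$.** Put $R=H_b(U)+r(U)$. Then $d\tau/dU=-1/R$, and the braking distance has derivative $U/R$. With $f$ as in (9), formulae (1) and (7) give
$$
0=\frac{\partial\mathcal J}{\partial U}=U\eta(\tau-)-\frac{f(V)+\lambda_jU}{R}=U\eta(\tau-)-\frac{cL_V(U)}{R}.
$$
Since $L_V(U)\le\varphi(U)<UR$, we have $\eta(\tau-)<c$. So the train coasts just before braking, and (6) gives $U\eta(\tau-)=cL_V(U)/r(U)$. As $R\ne r(U)$, it follows that $L_V(U)=0$. This is the formula in (d).

**If $U=0$.** The train coasts to rest. Keep $V$ fixed and raise $U$ slightly. The speedhold phase lengthens by
$$
\varepsilon=\int_0^U\left[\frac1r-\frac1{H_b+r}\right]dy>0.
$$
This costs energy $\varphi(V)\varepsilon$ and adds distance $V\varepsilon+o(\varepsilon)$. By (7), lowering $V$ to remove the extra distance saves $V\varphi'(V)\varepsilon+o(\varepsilon)$. Since $V\varphi'(V)>\varphi(V)$, we have reduced $E_n$ without changing the other energies, a contradiction.

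This proves (d) and completes the proof of Theorem 1. $\square$

**Remark 1.** The proof extends to the non-identical trains of [1, Remark 1]. Each comparison and each derivative involves only one train, so $r$, $H_a$ and $H_b$ may depend on $j$. For masses $M_j$, multiply $E_{j,k}$ by $M_j$ and write the distance multiplier as $M_j\lambda_j$. For earlier starts or later finishes, add an unconstrained interval at either end, and apply (d) to the last interval of each journey.

### 5.7. Transition speeds and energy consumption under a constant power limit

As in [1, Sections 5.10–5.11], now let $H_a(v)=A/v$.

**Corollary 1.** *Let $H_a(v)=A/v$, and consider a profile of the form in Theorem 1 that holds on every interval.*

1. *The speeds $V_{j,k-1}$ and $V_{j,k}$ determine $W_{j,k}$, which increases strictly with the first and decreases strictly with the second. Hence the weights and $V_j$ determine the profile.*
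2. *The energy $E_{j,k}$ is determined by $V_{j,k}$ and the adjacent holding speeds. While the speedhold durations remain positive, it increases strictly with $V_{j,k}$ and decreases strictly with each adjacent holding speed.*

*Proof.* The tangent $L_V$ reaches the heights $0$ and $A$ at
$$
U(V)=V-\frac{\varphi(V)}{\varphi'(V)}\qquad\text{and}\qquad Z(V)=V+\frac{A-\varphi(V)}{\varphi'(V)}.
$$
By (4), $U$ is strictly increasing and $Z$ is strictly decreasing on $(0,V_{\max})$.

Let $V_c<V_a$ be two adjacent holding speeds, in either order of time. By (c), the train coasts on the side of $V_c$ and accelerates on the side of $V_a$. By (5) and (6), continuity of $\eta$ is equivalent to
$$
G(W):=[A-\varphi(W)]\,U(V_c)+\varphi(W)\,Z(V_a)-AW=0. \tag{10}
$$
In other words, $(W,\varphi(W))$ lies on the straight line from $(U(V_c),0)$ to $(Z(V_a),A)$.

The function $G$ is strictly convex and is positive at $0$ and $V_{\max}$. Its defining expression vanishes when $W=V_c=V_a$, so the monotonicity of $U$ and $Z$ gives $G(V_c)<0$ and $G(V_a)<0$. Hence $G$ has exactly one zero below $V_c$ and one above $V_a$, and (c) selects between them. Raising $V_a$ or lowering $V_c$ decreases $G$ on $(0,V_{\max})$, which moves both zeros outwards. This proves the first assertion.

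For the second, use the notation of Section 5.3. By (1) and (7),
$$
\frac{\partial E}{\partial V}=\Delta\varphi'(V)>0,\qquad
\frac{\partial E}{\partial W}=-\frac{p-\varphi(V)}{g_1(W)}<0,\qquad
\frac{\partial E}{\partial Y}=\frac{p-\varphi(V)}{g_2(Y)}>0.
$$
Here $p=A$ when the relevant $g_i$ is positive, and $p=0$ when it is negative. On $I_n$ the last derivative is replaced by $\partial E/\partial U=\varphi(V)[1/r(U)-1/R]>0$, where $U=U(V)$ increases with $V$. Combining these signs with the first assertion completes the proof. $\square$

If $\varphi''$ is continuous and positive, then $U'>0>Z'$. Both zeros of $G$ are simple, so for unequal adjacent speeds the corresponding partial derivatives have strict signs as well.

### 5.8. A feasible optimal strategy

Theorem 1, like the Pontryagin analysis in [1], gives necessary conditions. The following converse covers the numerical model of [1] and will certify Example 2.

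**Proposition 1.** *Let $r(v)=r_0+r_1v+r_2v^2$ with all $r_i\ge0$ and $r_1+r_2>0$. Suppose that on $(0,V_{\max})$ the power limit $P(v)=vH_a(v)$ is either a constant $A$ or a multiple $Kv$. If a feasible strategy satisfies (a)–(d) and every train holds on every interval, then it is the unique optimal strategy.*

*Proof.* Fix a train with profile $v$. Put $\lambda=\varphi'(V_j)$, and on $I_k$ put $c=1+w_k$ and $V=V_{j,k}$.

By (c) and (d), $\eta$ is continuous on $(0,\tau]$ and $\eta(\tau)=0$. Also $\eta\ge0$. Indeed, a negative value can occur only while coasting, when $\eta=cL_V(v)/\varphi(v)$ and $L_V(v)$ is decreasing, so $\eta$ would remain negative up to $\tau$.

Define
$$
M(t,y)=(\eta-c)^+P(y)-\eta\varphi(y)+cL_V(y),\qquad N(t,y)=\tfrac12\dot\eta y^2+M(t,y).
$$
By (6), $M(t,v(t))=0$. Differentiating during acceleration or coast and dividing by $\dot v$ gives $N_y(t,v(t))=0$. The same equation is immediate during speedhold.

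As a polynomial in $y$, $N$ has cubic coefficient $-\eta r_2\le0$ and linear coefficient $\kappa=\lambda-\eta r_0+(\eta-c)^+P'$. We claim that $\kappa>0$.

- If $P=Ky$, then $K>r_0$, and so $\kappa\ge\lambda-cr_0>0$.
- If $P=A$, the equation $N_y=0$ reads $v\dot\eta=\eta\varphi'(v)-\lambda$. If $\eta r_0\ge\lambda$ at some time, then $\eta$ would increase from that time on, contradicting $\eta(\tau)=0$.

Thus $N$ is strictly concave in $y^2$, and $v(t)$ is its unique maximizer.

Let $y(t)$ be any profile, with power $q$. Since $y\dot y+\varphi(y)\le q$ and $0\le q\le P(y)$,
$$
cq-\lambda y\ \ge\ \frac{d}{dt}\left(\tfrac12\eta y^2\right)-N(t,y)+cL_V(0)\qquad\text{a.e. on }(0,\tau),
$$
with equality for $y=v$. Subtract the equality, integrate over $[\varepsilon,\tau]$, and let $\varepsilon\downarrow0$. The boundary terms are non-negative, because $\eta(\tau)=0$ and, by (2), $y\le v$ during the initial acceleration. On $[\tau,T]$ we have $p=0$ and $y\le B=v$. Therefore
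$$
\int_0^T(cq-\lambda y)\,dt\ \ge\ \int_0^T(cp-\lambda v)\,dt,
$$
with equality only for $y=v$.

Now sum over the trains of any other feasible strategy, whose energies we denote by $\widetilde E_k$ and $\widetilde J$. The distances cancel, and $w_kE_k=w_k\mathcal Q_k$. Hence $\widetilde J>J+\sum_kw_k(\mathcal Q_k-\widetilde E_k)\ge J$. $\square$

**Example 1.** Take $A=3$ and $r(v)=6.75\times10^{-3}+5\times10^{-5}v^2$. One row of [1, Table 1] has holding speeds $V_a=27.04$ and $V_c=25.62$. The line in (10) joins approximately $(15.98,0)$ to $(42.75,3)$. It meets the graph of $\varphi$ near the speeds $22.2$ and $30.6$, in agreement with the tabulated transition speeds $22.19$ and $30.59$. $\square$

**Example 2.** We show that the extra transition in Theorem 1(c) occurs. Take one train with $t_1=1$, $T=t_2=3$, $r(v)=6+v$ and $H_b=1$. Let $H_a(v)=10$ for $v\le4=V_{\max}$, and let it decrease smoothly to zero thereafter. These data satisfy the general assumptions of [1, Section 4].

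Consider the following profile.

- Accelerate to speed $1$ and hold.
- Accelerate to speed $3$, passing through $W=3/2$ at time $t_1$, and hold.
- Coast to speed $3/4$ and brake to rest at time $T$.

Both speedhold phases have positive duration. The other phases take time $\log(8/5)<1$ on $I_0$ and less than $\log(5/2)+1/2<2$ on $I_1$. Let $X_1$ and $\mathcal Q_0$ be the distance and the first-interval energy of this profile, and take $\mathcal Q_1$ large.

The tangents at the holding speeds are $L_1(v)=8v-1$ and $L_3(v)=12v-9$. So (5) holds with $V_1=3$, $w_0=1/2$ and $w_1=0$, and (d) holds because $L_3(3/4)=0$. At $t_1$ we have $p=15$ and $\varphi(W)=45/4$, whence
$$
\eta_-=\frac32\cdot\frac{15-11}{15/4}=\frac85=\frac{15-9}{15/4}=\eta_+.
$$
Also $p<\varphi(3)=27$, so (c) holds. By Proposition 1 this profile is the unique optimum. It has no coast phase between the two holding speeds, although [1, Section 5.9] prescribes one when $V_{1,0}<V_{1,1}$. $\square$

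## 6. Conclusions

On level track, two comparisons reduce any optimal fleet strategy to finitely many speeds. The single formula (7) then gives the common weights, the switching equation and the braking speed wherever the relevant speedhold phases are present. This recovers the main result of Howlett, Kapsis and Pudney, with one further transition needed for general traction bounds.

Like [1], we have not proved that an optimum exists for arbitrary data. Our comparisons rely on the level track assumed in the fleet problem, so they do not address the further remark in [1] that the Pontryagin conditions persist on graded track.
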